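# FedREZO: A Sharp Threshold for Faster Zero-Order Federated Learning under Bounded Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Analyses of adaptive zero-order federated methods usually assume that gradients are bounded by a constant $G$. We determine when this assumption makes a faster method possible. For an $L$-smooth nonconvex objective with initial gap $\Delta$, put $T=L\Delta/\epsilon^2$ and $\kappa=G/\epsilon$. Standard methods find an $\epsilon$-stationary point with $O(T)$ communication rounds and $O(d\kappa^2T)$ function values. These rates were known to be optimal only when $T$ is polynomial in $\kappa$. We prove that, in high dimension, they are optimal if and only if $\ln T=O(\kappa^2)$. A randomized extrapolation rule at the server reduces both costs by a factor $\exp(c\sqrt{\ln T}/\kappa)$ in every dimension. Conversely, no randomized algorithm gains more than a factor of order $T^{C/\kappa^2}$. The same threshold holds for exact function values, for stochastic gradients and for nonsmooth losses. In particular, the stochastic rate $\delta^{-1}\epsilon^{-3}$ for Goldstein stationarity is optimal exactly when $\ln(1/\delta)=O(\epsilon^{-2})$.

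**Keywords:** federated learning; zero-order optimization; momentum; lower bounds

## 1. Introduction

Federated learning trains one model on data that stay on many devices. Sometimes a device can evaluate its loss but cannot differentiate it, as in black-box attacks. Gradients must then be estimated, and the main costs are communication rounds and function values.

Lu, Gao, Zhang and Xu [1] set out to lower these costs by adding momentum and an Adam-type step to FedZO [2]. Their analysis assumes bounded gradients (Assumption 8 there). Yet the round complexity they state, $O(\epsilon^{-2})$, is that of gradient descent. This leaves a basic question. Once gradients are bounded, can momentum, or anything else, beat the $T=L\Delta/\epsilon^2$ steps of gradient descent?

The standard lower bounds [3,4] do not settle it. Their hard functions have gradients of size $\epsilon\sqrt T$, so they apply only when $T\lesssim\kappa^2$. This gives the right power of $\epsilon$ but leaves the dependence on $L\Delta$ open.

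The restriction matters even more for nonsmooth losses, where the Lipschitz bound is part of the problem. With $G=\Delta=1$, the rate $\delta^{-1}\epsilon^{-3}$ is proved optimal in [5,6] only for $\delta\gtrsim\epsilon$. Xia and Yuan [7] recently reached every fixed power of $\kappa$ for zero-order methods. For arbitrary gaps, their lower bound grows logarithmically. They ask for the true dependence on $\Delta$, and whether it becomes linear above some dimension.

We show that the dependence is linear over an exponentially long range and sublinear after it. The governing quantity is

$$s=\frac{\ln T}{\kappa^2}.$$

**Contributions**

- We give an algorithm, FedREZO (random extrapolation, zero order), that uses $O(Te^{-c\sqrt s})$ rounds and $O(d\kappa^2Te^{-c\sqrt s})$ function values. Thus linear dependence on $\Delta$ is asymptotically suboptimal in every dimension.
- We prove lower bounds $\Omega(Te^{-Cs})$ and $\Omega(d\kappa^2Te^{-Cs})$ in high dimension. They allow randomization, unbounded query points, local steps and sample reuse.
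- We obtain the same pair of bounds for exact values, stochastic gradients and Goldstein stationarity.

Section 2 reviews earlier work, and Section 3 gives the model and the algorithm. Sections 4 and 5 state the upper and lower bounds. Section 6 discusses their limits, and Section 7 concludes. All proofs are in Appendix A.

## 2. Related Work

**Federated Learning**

FedZO [2] is a zero-order form of FedAvg [8]. FAFedZO [1] combines it with the adaptive method of [9]. We do not rely on the analysis in [1]. Communication lower bounds usually divide the links of a chain among the devices [10,11], and we do the same.

**Zero-order Optimization**

Ghadimi and Lan [12] obtained the rate $d\epsilon^{-4}$ for smooth stochastic problems. For Goldstein stationarity [13], the zero-order rate of [14] was improved to $d\delta^{-1}\epsilon^{-3}$ in [15], using the online-to-nonconvex conversion of [5]. These bounds are linear in $\Delta$. Sublinear dependence is known in dimensions one and two [16,17].

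The closest work is [7]. It proves $\Omega(d\kappa^2\min\{T,\kappa^{2p}\})$ for each fixed $p$, with constants depending on $p$. For arbitrarily large $T$ it proves $\Omega(d\kappa^4\ln(T/\kappa^2))$. We borrow its idea of making the algorithm estimate a hidden vector at every link. Random rotation and the confinement of large queries come from [3,4].

**Adaptive and Momentum Methods**

Dbouk et al. [18] argue that coordinate-wise scaling gains little from isotropic zero-order estimates. Our gain comes from extrapolation. The step $2y-x$ is the pattern move of Hooke and Jeeves [19], applied at random on all dyadic scales.

The analysis sums the parallelogram law over scales, as in Markov convexity [21] and selective prediction [22,23]. The curve in our lower bound is modelled on Bourgain's embedding of trees in Hilbert space [20].

## 3. Problem Formulation and Algorithm Design

### 3.1. Federated Optimization Problem Formulation

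A server and $Q$ devices start from $0\in\mathbb R^d$ and seek a stationary point of

$$f(x)=\frac1Q\sum_{i=1}^Qf_i(x),\qquad f_i(x)=\mathbb E_{\vartheta\sim D_i}F_i(x,\vartheta).\tag{1}$$

We consider four costs.

- $\mathsf R$ counts **rounds**. In a round, each device queries its own losses adaptively, and then arbitrary messages are exchanged.
- $\mathsf V$ counts **sample values** $F_i(x,\vartheta)$. A drawn sample may be reused at will.
- $\mathsf V_0$ counts **exact values** $f(x)$.
- $\mathsf S$ counts **stochastic gradients** $\nabla F_i(x,\vartheta)$.

Each symbol denotes the least budget with which some randomized algorithm succeeds with probability at least $2/3$ on every instance. The algorithm knows the problem parameters. The letters $c,C$ denote positive universal constants.

### 3.2. Algorithm Design of FedREZO

Draw a device $i$ uniformly, a sample $\vartheta\sim D_i$ and a uniform unit vector $v$. The two-point estimator is

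$$\hat g(x)=\frac d{2\mu}\big(F_i(x+\mu v,\vartheta)-F_i(x-\mu v,\vartheta)\big)v.\tag{2}$$

A move of level $0$ is one normalized step along an average of such estimates. A move of level $l+1$ normally consists of two moves of level $l$. With a small probability, the server skips the second and repeats the displacement of the first, at no cost.

**Algorithm 1** FedREZO

> **Input:** depth $n$, probability $p$, step $\eta$, radius $\mu$, batch size $b$.
>
> **Move $\mathcal M_0(x)$:** In one round, collect the average $g$ of $b$ independent copies of (2). Return $x-\eta g/\|g\|$, or $x$ if $g=0$.
>
> **Move $\mathcal M_{l+1}(x)$:** Compute $y=\mathcal M_l(x)$. With probability $p$ return $2y-x$. Otherwise return $\mathcal M_l(y)$.
>
> **Main loop:** Set $x=0$. For $l=n-1,\dots,0$, replace $x$ by $\mathcal M_l(x)$ with probability $1/2$.
>
> **Output:** $\hat x=x$.

Every call uses fresh randomness. The rule works because a path of bounded speed in Euclidean space cannot turn sharply on most scales. Its squared changes of velocity, summed over $n$ scales, are bounded on average. A typical extrapolation therefore has relative error about $n^{-1/2}$, and the gradient bound converts this into a small loss.

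## 4. Convergence Analysis of FedREZO Method

**Assumption 1.** *$f(0)-\inf f\le\Delta$.*

**Assumption 2.** *$\nabla f$ is $L$-Lipschitz.*

Only the global loss has to be smooth.

**Assumption 3.** *$\mathbb E_\vartheta\,\mathrm{Lip}(F_i(\cdot,\vartheta))^2\le G^2$ for every $i$.*

In particular, $f$ is $G$-Lipschitz. These are the regularity conditions of [7].

**Definition 1.** *A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. It is $(\delta,\epsilon)$-stationary if $\mathrm{dist}(0,\partial_\delta f(x))\le\epsilon$. Here $\partial_\delta f(x)$ is the convex hull of the Clarke subgradients at points within distance $\delta$ of $x$.*

Recall that $T=L\Delta/\epsilon^2$, $\kappa=G/\epsilon$ and $s=\ln T/\kappa^2$. The universal constant $C_0$ is that of Lemma A1.

**Theorem 1.** *Let Assumptions 1–3 hold, with $T,\kappa\ge1$. Choose*

$$n=\lceil\log_2(32T)\rceil,\quad p=\frac1{6\kappa\sqrt n},\quad \eta=\frac\epsilon{4L},\quad \mu=\frac\epsilon{16L},\quad b=\lceil256C_0d\kappa^2\rceil.$$

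*Then $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. Each round uses $2b$ function values, and the expected number of rounds is at most*

$$64\,T\exp(-\sqrt s/12).\tag{3}$$

**Remark 1.** *Bound (3) also holds under the assumptions of [1], where samples are $L$-smooth with gradient variance $\sigma_g^2$ and $\|\nabla f_i\|\le G$. Then (2) has second moment at most $2d(G^2+\sigma_g^2)+d^2L^2\mu^2/2$, and only the batch size changes.*

**Analysis of computational complexity and convergence speed**

The total number of values is $O(d\kappa^2Te^{-\sqrt s/12})$. For fixed $G$ and $\epsilon$, this improves on $d\kappa^2T$ by more than any power of $\ln T$, uniformly in $d$. So the question in [7] of whether linear dependence becomes optimal above some dimension has a negative answer.

## 5. Lower-Bound Results

The next theorem limits the gain of every method, whatever its momentum or adaptive step rule.

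**Theorem 2.** *Let $T,\kappa\ge C$, $Q\ge2$ and $d\ge CT^4\ln\kappa$. Put $T_*=T^{1-C/\kappa^2}$. Under Assumptions 1–3,*

$$\mathsf R\ge cT_*,\qquad \mathsf V_0\ge cdT_*,\qquad \mathsf V\ge cd\kappa^2T_*,\qquad \mathsf S\ge c\kappa^2T_*.\tag{4}$$

*Here and below, $\mathsf R$ refers to protocols that make at most $\exp(cd/T^3)$ local queries in total.*

**Remark 2.** *Some limit on local queries is necessary, since a device could otherwise tabulate and transmit its loss. The round bound holds even with exact local gradients. Its instances have noiseless $L$-smooth local losses with $\|\nabla f_i-\nabla f_j\|\le C\epsilon$. They therefore meet all the conditions that [1] places on the losses.*

**Corollary 1.** *Under the conditions of Theorem 2, each of the ratios*

$$\frac{\mathsf R}{T},\qquad\frac{\mathsf V_0}{dT},\qquad\frac{\mathsf V}{d\kappa^2T},\qquad\frac{\mathsf S}{\kappa^2T}$$

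*lies between $ce^{-Cs}$ and $Ce^{-c\sqrt s}$. Hence each standard rate is optimal up to a constant if and only if $\ln T=O(\kappa^2)$.*

**Corollary 2.** *Drop Assumption 2, ask for a $(\delta,\epsilon)$-stationary point, and set $T=\Delta/(\delta\epsilon)$. Then Corollary 1 remains true for $\mathsf V$ and $\mathsf S$. The upper bounds hold in every dimension.*

## 6. Discussion

The gain in Theorem 1 is large only when $T$ is exponential in $\kappa^2$. It is a result about complexity, and we report no experiments. At ordinary parameter values the relevant statement is Theorem 2. Worst-case gains from momentum or adaptivity need structure beyond bounded gradients.

The threshold is sharp, but the rate beyond it is not determined. The best gain lies between $e^{c\sqrt s}$ and $e^{Cs}$. Our dimension requirement is also much stronger than that of [7], and our hard sample distribution is continuous where theirs is finite. Finally, the lower bounds on $\mathsf V$ and $\mathsf S$ do not cover individually $L$-smooth samples, for which variance reduction is available.

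## 7. Conclusion

Bounded gradients allow a dimension-free improvement on gradient descent for nonconvex losses, and random extrapolation achieves it. In high dimension, an unbounded improvement is possible exactly when $\ln T/\kappa^2$ is unbounded. Below this threshold, the usual round and evaluation counts are optimal.

## Appendix A

Lemmas A1 and A2 give the upper bounds. Let $f^\mu(x)=\mathbb Ef(x+\mu u)$, with $u$ uniform in the unit ball.

**Lemma A1** ([14,24]). *Under Assumption 3, $f^\mu$ is continuously differentiable and $G$-Lipschitz, and $\nabla f^\mu(x)=\mathbb E\nabla f(x+\mu u)\in\partial_\mu f(x)$. Estimator (2) has mean $\nabla f^\mu(x)$ and second moment at most $C_0dG^2$.*

**Lemma A2.** *Let $\varphi$ be $G$-Lipschitz with $\varphi(0)-\inf\varphi\le\Delta'$. In Algorithm 1, let $\mathcal M_0$ be any randomized map with $\|\mathcal M_0(x)-x\|\le\eta$. Define*

$$\Pi(x)=\mathbb E[\varphi(x)-\varphi(\mathcal M_0(x))]/\eta.$$

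*If $0<\lambda\le G/2$ and $p=\lambda/(G\sqrt n)$, then*

$$\mathbb E\,\Pi(\hat x)\le\frac{\Delta'}{2^n\eta}+3\lambda.\tag{A1}$$

*The expected number of calls to $\mathcal M_0$ is at most $2^ne^{-pn/2}$.*

**Proof.** A level-$l$ move has length at most $\eta_l=2^l\eta$ and expected cost $(2-p)^l$. As $p\le1/2$, the total expected cost is $\frac12\sum_{l<n}(2-p)^l\le(2-p)^n\le2^ne^{-pn/2}$.

Define

$$W_l(x)=\mathbb E\left[\frac{\varphi(x)-\varphi(\mathcal M_l(x))}{\eta_l}-\lambda\frac{\|\mathcal M_l(x)-x\|^2}{\eta_l^2}\right].$$

For the analysis, generate both $y=\mathcal M_l(x)$ and $z=\mathcal M_l(y)$ before tossing the coin. Put

$$a=(y-x)/\eta_l,\qquad a'=(z-y)/\eta_l,\qquad \omega=\|a-a'\|.$$

The point $2y-x$ is at distance $\eta_l\omega$ from $z$. Averaged over the coin, the normalized descent is therefore at least

$$\frac{\varphi(x)-\varphi(z)}{2\eta_l}-\frac{pG\omega}2.$$

Since $\|a\|,\|a'\|\le1$, the parallelogram law bounds the mean squared normalized displacement by

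$$(1-p)\Big\|\frac{a+a'}2\Big\|^2+p\|a\|^2\le\frac{\|a\|^2+\|a'\|^2}2-\frac{1-p}4\omega^2+p\omega.$$

Moreover,

$$\frac{\lambda(1-p)}4\omega^2-p\Big(\frac G2+\lambda\Big)\omega\ge\frac\lambda8\omega^2-pG\omega\ge-\frac{2p^2G^2}\lambda=-\frac{2\lambda}n.$$

Together these give

$$W_{l+1}(x)\ge\tfrac12W_l(x)+\tfrac12\mathbb EW_l(\mathcal M_l(x))-2\lambda/n.\tag{A2}$$

The average on the right is exactly one iteration of the main loop. Iterating (A2) gives $W_n(0)\ge\mathbb EW_0(\hat x)-2\lambda$. Finally, $W_0\ge\Pi-\lambda$ and $W_n(0)\le\Delta'/\eta_n$. □

We now build the hard function. It joins many short chains, called blocks. A Lipschitz clock decides which block is active. It reads hidden coordinates, called keys, which are pulled along a curve of bounded speed.

Fix integers $m\ge2$ and $N\ge1$, and put $k=\sqrt m$. Fix a smooth nondecreasing $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\chi(t)=1-\sigma(t-2)$, so that $\chi=1$ for $t\le2$ and $\chi=0$ for $t\ge3$.

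**Lemma A3.** *Let $B=2^{N-\lceil N/m\rceil}$. There are even integers $0=t_0<\dots<t_B=2^N$, a set of $n_0\le2^{N+1}$ keys $e$ with start times $a_e\in[0,2^N)$, and a smooth curve $\psi=(\psi_e)$ with the following properties.*

*(a) Each $\psi_e$ is nondecreasing, vanishes for $t\le a_e$, and is at most $5\cdot2^N$. Also $\|\psi'\|,\|\psi''\|\le C$.*

*(b) For each $j<B$, an exit key $e_j$ starts at $t_j$ and has $\psi_{e_j}(t)=5$ for $t\ge t_j+1/2$.*

*(c) For each $j<B$ and integer $t\in(t_j,2^N]$, some key with $a_e\ge t_j$ has $k\psi_e(t)\ge(t-t_j)/6$.*

**Proof.** Write the integers in $[0,2^N)$ in binary, and mark the positions $0,m,2m,\dots$ below $N$. Call an integer *full* if all its marked digits are $1$. There are $B$ full integers, all odd. Let $t_1,\dots,t_B$ be their successors. The *class* of any other integer is its highest marked position holding a $0$.

Consider a dyadic interval $I=[a,a+2^l)$ with $1\le l\le N$. Its class is the highest marked position below $l$. Call $I$ *live* if all marked digits of $a$ at positions $\ge l$ are $1$.

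The keys are the live intervals, with $a_I=a$, and the $B$ exit keys. Set

$$\psi_I(t)=\frac1k\sum_{\substack{u\in I\cap\mathbb Z\\ \mathrm{class}(u)=\mathrm{class}(I)}}\sigma(t-u),\qquad\psi_{e_j}(t)=5\sigma(2(t-t_j)).$$

At any time, at most $m$ interval keys and one exit key are changing. This gives (a) and (b).

In a live interval $I$, an integer has the class of $I$ exactly when its digit at that position is $0$. This holds for at least half of every initial segment of $I$. For integers $t\ge a_I$ we get

$$k\psi_I(t)\ge\tfrac12\min\{t-a_I,|I|\}.\tag{A3}$$

For $j=0$, take $I=[0,2^N)$. For $j\ge1$, split $[t_j,2^N)$ according to the highest digit at which an integer differs from the full integer $t_j-1$. The pieces are live dyadic intervals of strictly increasing lengths.

Let $I$ be the piece containing $t-1$. The earlier pieces have total length less than twice that of the last of them. So either $t-a_I\ge(t-t_j)/3$, or the preceding piece has at least that length. Now (A3) gives (c). □

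Define the clock by

$$\theta_0(q)=\min\Big\{2^N,\ \min_{j<B}\Big[t_j+60\max_{e:\,a_e\ge t_j}(q_e-2)_+\Big]\Big\},\qquad\theta(q)=\mathbb E\,\theta_0(q+\xi).\tag{A4}$$

The $\xi_e$ are independent, with density proportional to $\cos^2(250\pi t)$ on $|t|\le1/500$. Define the deficit vector by

$$D(q)=\big(\psi(\theta(q))-q/k-\mathbf 1\big)_+.$$

**Lemma A4.** *(a) The clock $\theta$ takes values in $[0,2^N]$ and is nondecreasing in each coordinate. Both $\theta$ and $\nabla\theta$ are $C$-Lipschitz.*

*(b) If $|q_e|\le1$ whenever $a_e\ge t_j$, then $\theta(q)\le t_j$. Setting those coordinates to zero does not change $\theta(q)$.*

*(c) Suppose $\|D(q)\|\le1$, and $q_e\le2$ whenever $a_e\ge t_{B-1}$. Then some $j<B$ satisfies $|\theta(q)-t_j|<1/2$ and $|q_{e_j}|\le4k$.*

**Proof.** The function $\theta_0$ is monotone and $60$-Lipschitz for the maximum norm. Thus $|\theta-\theta_0|\le1/8$.

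Let $P$ be the density of $\xi$, and let $J<\infty$ be the Fisher information of one coordinate. The coordinate scores are independent and centered, so $\int|\partial_uP|\le\sqrt J$ for every unit vector $u$. Hence $\nabla\theta$ is $60\sqrt J$-Lipschitz, which proves (a).

In (b), the specified coordinates contribute zero to (A4), even after adding $\xi$. The $j$-th term equals $t_j$.

In (c), $\theta_0(q)\le t_{B-1}$, so some $j<B$ attains the minimum. Put $\varrho=\theta(q)-t_j\ge-1/8$. The deficit bound gives $q_e\ge k(\psi_e(\theta)-2)$. For every key with $a_e\ge t_j$, it follows that

$$\varrho+\tfrac18\ge60(q_e-2)\ge60\big(k\psi_e(\theta)-4k\big).\tag{A5}$$

Suppose $\varrho\ge1/2$. The exit key gives $60k\le\varrho+1/8$, so $\varrho\ge59$. Lemma A3(c) at $\lfloor\theta\rfloor$ then gives

$$\varrho+\tfrac18\ge10(\varrho-1)-240k\ge6\varrho-11,$$

a contradiction. So $\varrho<1/2$. Now (A5) gives $q_{e_j}\le3$, and the deficit bound gives $q_{e_j}\ge-2k$. □

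Next we define one block. It has orthonormal *links* $u_1,\dots,u_m\in\mathbb R^{d'}$ and *locks* $\ell_1,\dots,\ell_m\in\mathbb R^{d'}$. A new link becomes visible only near its lock.

Write $w_i=\langle u_i,w\rangle$. For a small constant $\gamma$, define three functions that vanish at $0$ by

$$\phi'(t)=2t\,\sigma(t/\gamma-1)\chi(t),\qquad\phi_1'(t)=\chi(|t|),\qquad\phi_2'(t)=\sigma(|t|-1)\chi\big(|t|/(2m)\big).$$

The squared gradient norm of $\frac12\|w\|^2-\sum_i\phi(w_i)$ is

$$\mathcal E(w)=\|w\|^2+\sum_i\big[(w_i-\phi'(w_i))^2-w_i^2\big].\tag{A6}$$

If $\mathcal E(w)<1$, each $w_i$ is either *low*, in $(-1,1)$, or *high*, in $(2,3)$. In that case $\|w\|^2\le1+9m$.

On this set, let $i(w)$ be the first low index, or $m+1$ if there is none. Put $\Gamma_i(w)=\chi(8\mathcal E(w))$ if $i=i(w)$. In all other cases put $\Gamma_i(w)=0$. Since $i(w)$ is locally constant, these gates are smooth, and locally at most one is nonzero.

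Let $a_0=2+3\|\chi'\|_\infty$ and $\rho(z)=\chi(\|z\|/a_0)z$. The map $\rho$ is bounded and $(a_0-1)$-Lipschitz. Let $\mathrm{hub}_a(w)$ equal $\|w\|^2/2$ for $\|w\|\le a$, and $a\|w\|-a^2/2$ otherwise. Define

$$\begin{aligned}
\pi(w,z,t)&=\sum_{i\le m}\Gamma_i(w)\big[\langle\ell_i,\rho(z)\rangle+\alpha'\chi(12\|z-\ell_i\|)\,w_i\big]+\Gamma_{m+1}(w)\phi_1(t),\\
h(w,z,t)&=-\chi\big(\|w\|/(5k)\big)\sum_i\phi(w_i)-\phi_2(t)-\alpha\pi(w,z,t),\\
H(w,z)&=\mathrm{hub}_{10k}(w)+\alpha\,\mathrm{hub}_{2a_0}(z).
\end{aligned}\tag{A7}$$

**Lemma A5.** *There are universal $\alpha,\alpha',\gamma>0$ such that the following holds if all $\|\ell_i\|\le2$. The function $h$ is bounded by $Cm$, is $Ck$-Lipschitz and $C$-smooth, and has $\partial_th\le0$. Moreover, $\|\nabla(H+h)\|\ge\gamma$ whenever $|t|\le4m$.*

**Proof.** We have $0\le\phi'\le6$, and $\|\phi''\|_\infty$ is bounded independently of $\gamma\le1/2$. So $\|\nabla\mathcal E\|$ is bounded on $\{\mathcal E<1\}$. Hence $\|\nabla_w\pi\|\le C_\pi$, with $C_\pi\ge1$ independent of $\gamma$ and of $\alpha'\le1$. Choose

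$$\alpha'=\frac1{144\|\chi'\|_\infty},\qquad\alpha=\frac1{4C_\pi},\qquad\gamma=\frac{\alpha\alpha'}4.$$

In a basis containing the links, the Hessian of $\mathcal E$ is diagonal with bounded entries. Thus $\pi$ and its first two derivatives are bounded.

The sum $\sum_i\phi(w_i)$ and its first two derivatives have sizes $O(m)$, $O(k)$ and $O(1)$. For its cutoff, the sizes are $O(1)$, $O(1/k)$ and $O(1/m)$. The regularity claims follow, and $\partial_th\le0$ is immediate.

For the gradient bound there are four cases.

1. Suppose $\|w\|\ge10k$. Then $\pi$ vanishes nearby, and the derivative of the cutoff points outward. The radial derivative in $w$ is at least $10k-6k$.
2. Suppose $\|w\|<10k$ and $\mathcal E\ge1/4$. The $w$-gradient has norm at least $1/2-\alpha C_\pi=1/4$.
3. Suppose $\mathcal E<1/4$ and $i=i(w)\le m$. The gradient of $\mathrm{hub}_{2a_0}(z)-\langle\ell_i,\rho(z)\rangle$ has norm at least $\min\{1,\|z-\ell_i\|\}$. If $\|z-\ell_i\|\ge1/6$, the $z$-gradient of $H+h$ therefore has norm at least $\alpha/12\ge\gamma$. Otherwise the derivative along $u_i$ is $w_i-\phi'(w_i)-\alpha\alpha'\le2\gamma-4\gamma$.
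4. Suppose $\mathcal E<1/4$ and $i(w)=m+1$. Then $\partial_th=-\phi_2'-\alpha\phi_1'\le-\alpha$ for $|t|\le4m$. □

Take $B$ blocks $h_0,\dots,h_{B-1}$. Number their $n_1=mB$ links and locks consecutively. With $\beta(t)=\chi(4|t|)$, $\theta=\theta(y/k)$ and $D=D(y/k)$, set

$$\Phi(y,w,z)=m\Big(-A\theta+\sqrt{1+\|D\|^2}\Big)+\sum_{j<B}\beta(\theta-t_j)\,h_j(w,z,y_{e_j}).\tag{A8}$$

Let $U\in\mathbb R^{d'\times n_0}$ have orthonormal columns $U_e$. Put $Y=10m2^N$ and $R=2Y\sqrt{n_0}$. The hard function is

$$f(v,w,z)=H(w,z)+\chi(\|v\|/R)\,\Phi(U^\top v,w,z)+A'k\int_0^{\|v\|}\sigma(t/R-1)\,dt.\tag{A9}$$

**Lemma A6.** *There are universal $A,A'$ such that the following holds if all locks have norm at most $2$. The function $f$ is $Ck$-Lipschitz and $C$-smooth, and $f(0)-\inf f\le Cm2^N$. If $\|\nabla f(v,w,z)\|<\gamma/2$, then $\|v\|\le2R$ and $\langle U_e,v\rangle>1$ for some key with $a_e\ge t_{B-1}$.*

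**Proof.** The bracket in (A8), as a function of $q=y/k$, is a composition of maps with bounded Lipschitz derivatives. The first term of (A8) is therefore $Ck$-Lipschitz and $C$-smooth.

Locally, at most one block is active. Its factor $\beta$ has derivatives of sizes $O(1/k)$ and $O(1/m)$. By Lemma A5, the same regularity bounds hold for $\Phi$.

Also, $\Phi\ge-Cm2^N$ everywhere, $\Phi(0)\le Cm$, and $|\Phi|\le CkR$ for $\|y\|\le3R$. The bounds for $f$ follow.

Differentiating (A8) gives

$$\partial_{y_e}\Phi=\frac{\partial_e\theta}k\Big[-mA+\frac{m\langle D,\psi'(\theta)\rangle}{\sqrt{1+\|D\|^2}}+\sum_j\beta'(\theta-t_j)h_j\Big]-\frac{D_e}{\sqrt{1+\|D\|^2}}+\sum_{j:\,e_j=e}\beta(\theta-t_j)\partial_th_j.\tag{A10}$$

For large $A$ the square bracket is negative. All three terms are then nonpositive, so they cannot cancel. They all vanish when $y_e\ge Y$.

For large $A'$, the radial derivative of $f$ in $v$ is at least $1$ when $\|v\|\ge2R$. For $\|v\|\le2R$, the gradient $\nabla_vf$ is $U\nabla_y\Phi$ plus a nonnegative multiple of $v$. This multiple is zero for $\|v\|\le R$. With $y=U^\top v$,

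$$\langle U\nabla_y\Phi,v\rangle\ge-Y\|\nabla_y\Phi\|_1\ge-\tfrac R2\|\nabla_y\Phi\|.$$

So the two summands make an angle of at most $120^\circ$, and $\|\nabla_vf\|\ge\frac12\|\nabla_y\Phi\|$.

Thus $\|\nabla f\|<\gamma/2$ implies $\|\nabla(H+\Phi)\|<\gamma$. By (A10), $\|D\|\le1$.

If the conclusion about keys failed, Lemma A4(c) would give $j$ with $\beta(\theta-t_j)=1$ and $|y_{e_j}|\le4m$. The $(w,z)$-gradient of $H+\Phi$ would equal that of $H+h_j$. By (A10), also $|\partial_{y_{e_j}}\Phi|\ge|\partial_th_j|$. This contradicts Lemma A5. □

Separate the terms that are linear in the locks:

$$f=f^\flat-\sum_{\nu=1}^{n_1}\omega_\nu(v,w)\langle\ell_\nu,\rho(z)\rangle.\tag{A11}$$

Here $\omega_{jm+i}=\alpha\chi(\|v\|/R)\beta(\theta-t_j)\Gamma_i(w)$, using the gates of block $j$. Locally at most one $\omega_\nu$ is nonzero. So for any vectors $\ell'_\nu$, the sum $\sum_\nu\omega_\nu\langle\ell'_\nu,\rho(z)\rangle$ has Lipschitz and smoothness constants at most $C\max_\nu\|\ell'_\nu\|$.

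*Package* $\nu$ consists of $u_\nu$ and $\ell_\nu$. If $\nu=(j+1)m$, it also contains all $U_e$ with $t_j\le a_e<t_{j+1}$.

The *$\nu$-truncation* of $f^\flat$ or $\omega_{\nu'}$ replaces by zero every inner product with a link or key from a package after $\nu$. The norms $\|v\|$ and $\|w\|$ are left unchanged. Truncations depend only on the first $\nu$ packages.

Let $\bar v$ and $\bar w$ be the projections onto the balls of radii $3R$ and $15k$. For $0\le\nu<n_1$, call $(v,w,z)$ *$\nu$-blind* if

$$\|z-\ell_{\nu+1}\|>\tfrac14,\qquad|\langle u_{\nu'},\bar w\rangle|<\gamma,\qquad|\langle U_e,\bar v\rangle|<1\tag{A12}$$

for all links and keys in packages after $\nu$.

**Lemma A7.** *On the open set of $\nu$-blind points, $f^\flat$ and all $\omega_{\nu'}$ equal their $\nu$-truncations. The truncation of $\omega_{\nu'}$ is identically zero for $\nu'>\nu+1$. If all locks have norm at most $2$, blind points satisfy $\|\nabla f\|\ge\gamma/2$.*

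**Proof.** If $\|v\|>3R$, no hidden vector matters. Otherwise let $j=\lfloor\nu/m\rfloor$. By Lemma A4(b), $\theta\le t_j$, and truncation leaves $\theta$ unchanged. The hidden keys have zero deficit, blocks after $j$ are inactive, and $\phi_2(y_{e_j})=0$. Earlier blocks involve only the first $\nu$ packages.

It remains to consider block $j$. If $\|w\|>15k$, all its link terms vanish, both before and after truncation. Otherwise the hidden links contribute nothing to $\sum_i\phi(w_i)$ or to the sum in (A6). Link $\nu+1$ is low, so all later gates vanish, including the exit gate. The factor $\chi(12\|z-\ell_{\nu+1}\|)$ is zero as well. This proves the first claim.

In the truncation, $\theta\le t_j$ and link $\nu+1$ is low at every point. This gives the second claim. The third follows from Lemma A6. □

**Lemma A8.** *Let $\ell,\vartheta^1,\vartheta^2,\dots$ be independent $N(0,I/d')$ vectors in $\mathbb R^{d'}$. Suppose $z$ is computed from one of the following:*

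- *at most $d'/2$ adaptive linear measurements of $\ell$;*
- *at most $\tau^2d'$ adaptive linear measurements, each applied to one of the vectors $\ell+\tau\vartheta^i$.*

*Then $\mathbb P(\|z-\ell\|\le1/4)\le2^{-d'/4}$.*

**Proof.** A Gaussian in dimension $r$ with precision matrix $P$ has density at most $(\mathrm{tr}P/(2\pi r))^{r/2}$. A ball of radius $1/4$ has volume at most $(2\pi\mathrm e/(16r))^{r/2}$. If $\mathrm{tr}P\le2r^2$, its mass is therefore at most $(\mathrm e/8)^{r/2}\le2^{-r/2}$.

In the first case, the unmeasured component of $\ell$ is conditionally Gaussian, with $r\ge d'/2$ and $P=d'I$.

In the second case, orthonormalize the directions used on each sample separately. Every nonredundant measurement is then $\langle a,\ell\rangle$ plus fresh $N(0,\tau^2/d')$ noise, with $\|a\|=1$. The posterior is Gaussian with precision $d'(I+\tau^{-2}\sum aa^\top)$. Its trace is at most $2d'^2$. □

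### Proof of Theorem 1

Lemma A1 and Assumption 2 give

$$\mathbb E\|g-\nabla f(x)\|\le L\mu+\sqrt{C_0dG^2/b}\le\epsilon/8.$$

Also $\langle\nabla f,g/\|g\|\rangle\ge\|\nabla f\|-2\|g-\nabla f\|$. By smoothness,

$$\Pi(x)\ge\|\nabla f(x)\|-\epsilon/4-L\eta/2=\|\nabla f(x)\|-3\epsilon/8.$$

Apply Lemma A2 with $\varphi=f$ and $\lambda=\epsilon/6$. Since $\Delta/(2^n\eta)\le\epsilon/8$, we obtain $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$. The inequalities $2^n\le64T$ and $n\ge\ln T$ give (3). □

### Proof of Theorem 2

*The instances.* Let $d'=\lfloor d/3\rfloor$, and ignore leftover coordinates. For a small universal $c_1$, choose

$$\tau^2=c_1\kappa^2,\qquad m=\lfloor c_1\min\{\kappa^2,T/2\}\rfloor,\qquad N=\lfloor\log_2(c_1T/m)\rfloor.$$

Then $n_1\ge(c_1T/4)2^{-N/m}$. Either $m\ge c_1\kappa^2/2$ or $N\le2$, so $n_1\ge cT_*$. Also $n_0+n_1\le CT\le d'/2$ and $R^2\le CT^3$.

Draw the keys and the links as two independent uniform orthonormal frames. Draw the locks independently from $N(0,I/d')$. All locks have norm at most $2$, except with probability $n_1e^{-cd}$.

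- For $\mathsf V_0$, every device holds $f$.
- For $\mathsf V$ and $\mathsf S$, every device holds the sample losses
$$F(\cdot,\vartheta)=f^\flat-\sum_\nu\omega_\nu\langle\ell_\nu+\tau\vartheta_\nu,\rho(z)\rangle,$$
where the $\vartheta_\nu$ are independent $N(0,I/d')$ vectors. Note that $\mathbb E\max_\nu\|\vartheta_\nu\|^2\le C$.
- For $\mathsf R$, split the devices as evenly as possible into an odd group and an even group. A device in a group of size $Q'$ holds $f^\flat$, together with the linear terms of (A11) of its parity multiplied by $Q/Q'\le3$.

In each case the average loss is $f$. For a universal $C_1$, the root mean square Lipschitz constants are at most $C_1\tau$. Every $f_i$ is $C_1$-smooth, and the gap is at most $C_1m2^N$. Local gradients differ by at most $C$.

Rescale arguments and values so that gradients are multiplied by $4\epsilon/\gamma$ and smoothness constants by $L/C_1$. With $c_1=(\gamma/(4C_1))^2$, Assumptions 1–3 hold, and blind points have gradient norm at least $2\epsilon$. It suffices to show that the output is blind. We argue in the unscaled variables.

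*A reference execution.* Fix the algorithm's random seed, and count its output as a last query. Give each query a level as follows.

- In round $r$, a device's queries have the level $\nu\in\{r-1,r\}$ that matches its parity. The output has level $n_1-1$.
- For $\mathsf V_0$, $\mathsf V$ and $\mathsf S$, the levels $0,1,2,\dots$ last for $\lfloor d'/2\rfloor$, $\lfloor\tau^2d'\rfloor$ and $\lfloor\tau^2\rfloor$ queries each, respectively.

If the budget is below (4), all levels are less than $n_1$. In the reference execution, answer a level-$\nu$ query using the $\nu$-truncations.

A level-$\nu$ query then depends on the links and keys only through the first $\nu$ packages. Given these packages, each later link or key is uniform on a sphere in a subspace of dimension at least $d'/2$. By spherical concentration, the inner-product conditions in (A12) fail with probability at most $CT\exp(-cd/R^2)$.

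Now consider the lock $\ell_{\nu+1}$. Answers of lower levels involve neither this lock nor its noise vectors.

In the round model, a device at level $\nu$ does not hold the term with $\ell_{\nu+1}$. Its queries are therefore independent of that lock. Likewise, the output is independent of $\ell_{n_1}$.

In the other models, condition on everything except this lock and its noise vectors. An exact value reveals at most one linear measurement of $\ell_{\nu+1}$. A sample value reveals at most one linear measurement of $\ell_{\nu+1}+\tau\vartheta_{\nu+1}$, and a sample gradient reveals at most $d'$.

In all four models, Lemma A8 shows that the first condition in (A12) fails with probability at most $2^{-d'/4}$.

*Conclusion.* The number of queries is at most $\exp(cd/T^3)$, with $c$ as small as we wish. For rounds this is assumed, and for the other costs it follows from the condition on $d$. By a union bound, with probability at least $0.9$ the instance is admissible and every reference query is blind at its level.

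On this event, Lemma A7 and induction show that the real and reference executions coincide. The output is then not $\epsilon$-stationary. Averaging over the seed and the instance gives a fixed admissible instance on which the success probability is below $2/3$. □

### Proof of the Corollaries

For Corollary 1, the lower bounds are Theorem 2, since $T_*=Te^{-Cs}$.

The proof of Theorem 1 only needs a gradient estimate with mean error at most $\epsilon/8$. One is obtained from $d+1$ exact values by forward differences with increment $\epsilon/(4L\sqrt d)$. Another is obtained from $O(\kappa^2)$ stochastic gradients at uniform points of the ball of radius $\mu$ around $x$.

Run the algorithm with accuracy $\epsilon/6$, and stop it at six times its expected cost. Markov's inequality gives success probability at least $2/3$. The $O(d\kappa^2T)$ values it uses are within the limit imposed on $\mathsf R$.

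For Corollary 2, take $L=\epsilon/\delta$. Every $(\delta,\epsilon)$-stationary point of an $L$-smooth function is $2\epsilon$-stationary, so Theorem 2 gives the lower bounds.

For the upper bounds, set $\eta=\delta/2$ and $\mu=\min\{\delta/2,\Delta/G\}$. The function $\varphi=f^\mu$ has gap at most $2\Delta$. Let $\mathcal M_0$ be one epoch of the method of [5], as follows.

Start with $x_0=x$ and $u_1=0$, and put $r=\eta/K$. For $t=1,\dots,K$, set $x_t=x_{t-1}+u_t$. Let $\nabla_t$ be the gradient of $\varphi$ at a uniform point of $[x_{t-1},x_t]$. Obtain an unbiased estimate $g_t$ of $\nabla_t$ with second moment at most $\bar G^2=(C_0+1)G^2$. One perturbed stochastic gradient suffices, as does the average of $d$ copies of (2). Let $u_{t+1}$ be the projection of $u_t-rg_t/(\bar G\sqrt K)$ onto the ball of radius $r$. The epoch returns $x_K$.

The regret bound of projected online gradient descent gives

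$$\mathbb E[\varphi(x_K)-\varphi(x)]=\mathbb E\sum_t\langle g_t,u_t\rangle\le-r\,\mathbb E\Big\|\sum_tg_t\Big\|+r\bar G\sqrt K\le-r\,\mathbb E\Big\|\sum_t\nabla_t\Big\|+2r\bar G\sqrt K.$$

The average of the $\nabla_t$ belongs to $\partial_\delta f(x)$. Hence

$$\Pi(x)\ge\mathrm{dist}(0,\partial_\delta f(x))-2\bar G/\sqrt K.$$

Apply Lemma A2 with $K=\lceil64\bar G^2/\epsilon^2\rceil$, $\lambda=\epsilon/6$ and $n=\lceil\log_2(16T)\rceil$. This gives $\mathbb E\,\mathrm{dist}(0,\partial_\delta f(\hat x))\le\epsilon$ after $O(Te^{-\sqrt s/12})$ expected epochs. Each epoch costs $O(\kappa^2)$ gradients or $O(d\kappa^2)$ values. Markov's inequality finishes the proof as before. □
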